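# A short proof of identifiability and normality in the spatial disaggregation of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional series can be estimated from their national total by combining a spatial autoregression with AR(1) errors. The main theorem of Tobar et al. (2025) states that this model is identifiable and gives normal laws for the generalized least squares estimator and the disaggregated series. We derive each of its three parts from one matrix identity. The normal laws are exact when the covariance is known. An elementary projection argument shows that they hold asymptotically when the covariance is estimated. Two stronger readings of the theorem, with identification from the totals alone and with an estimated spatial filter, are refuted by an example with five regions. We prove corrected versions of both under an additional condition on the covariates.

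## 1. Introduction

Disaggregation methods distribute an observed total among its components with the help of auxiliary indicators. The method of Chow and Lin (1971) is an instance of best linear unbiased prediction (Goldberger, 1962), and Polasek et al. (2010) adapted it to spatial autoregressive (SAR) models. Tobar et al. (2025) treat a SAR panel with AR(1) errors in which only the sum over regions is observed. The proof of their Theorem 1, the only one we know of, uses a Jacobian argument, a matrix Slutsky lemma proved by subsequences, and two general asymptotic theorems from Lehmann and Casella (1998).

Several ingredients of a more direct proof are known. Lee and Yu (2016), Preinerstorfer and Pötscher (2017) and Martellosio (2022) recover the SAR parameter from the covariance matrix under other conditions on the weights, and we take that idea from them. The decomposition of the prediction error is Goldberger's. Asymptotic normality with an estimated autoregressive covariance goes back to Hildreth (1969) and Amemiya (1973), and to Gallant and Goebel (1976) for nonlinear means. We prove directly what we need from these lines of work.

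This article makes three contributions. First, we give a short proof of the theorem. Identification follows from applying a precision matrix to the vector of ones, and both normal laws follow from one standardized $k$-vector. Second, we replace the appeal to general likelihood theory by a comparison of two sums of squares. This works because all candidate means lie in one subspace of bounded dimension, and it needs neither a consistent estimate of the spatial parameter nor a limit for the aggregated design. Finally, we settle the scope of the theorem. Its original proof also asserts identification from the totals, and the accompanying algorithm inserts an estimated spatial filter. Under the stated assumptions the theorem is false in those two senses, and we show how to repair it.

## 2. Spatial autoregressive model

### 2.1. Definition of the model

For regions $i=1,\dots,n$ and dates $t=1,\dots,T$, let

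$$
Y_{it}=\rho\sum_{j=1}^n w_{ij}Y_{jt}+z_{it}^\top\beta+u_{it},\qquad u_{it}=\phi\,u_{i,t-1}+\epsilon_{it}. \tag{1}
$$

The weights $W=(w_{ij})$ and the covariates $z_{it}\in\mathbb R^k$ are known, and the error series are stationary. The parameter is $\theta=(\beta,\phi,\sigma^2,\rho)$, where $\sigma^2>0$ is the innovation variance. The model presupposes that $F=I_n-\rho W$ is invertible for $|\rho|<1$, as it is for nonnegative row-standardized weights.

Stack the variables date by date into $Y$, $Z$ and $U$, and put $A=I_T\otimes F$. Then $AY=Z\beta+U$, and $Y$ has mean and covariance

$$
\mu=A^{-1}Z\beta,\qquad B=\Sigma_U\otimes(F^\top F)^{-1},\qquad (\Sigma_U)_{st}=\frac{\sigma^2\phi^{|s-t|}}{1-\phi^2}.
$$

The observed totals are $Y_a=CY$, where $C=I_T\otimes\mathbf 1^\top$ and $\mathbf 1\in\mathbb R^n$ is the vector of ones. They satisfy

$$
Y_a=X\beta+e,\qquad X=X(\rho)=CA^{-1}Z,\qquad \Sigma=\operatorname{Var}(e)=m_\rho\Sigma_U,
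$$

with $m_\rho=\mathbf 1^\top(F^\top F)^{-1}\mathbf 1$. Thus $e$ is a stationary AR(1) series with coefficient $\phi$ and innovation variance $\tau^2=m_\rho\sigma^2$.

### 2.2. Estimation and Inference

We work under the five assumptions of Tobar et al. (2025).

**Assumption 1.** The $\epsilon_{it}$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Assumption 2.** $W\mathbf 1=\mathbf 1$, and the column sums of $W$ are not all equal.

The second condition says that $\mathbf 1$ and $W^\top\mathbf 1$ are linearly independent.

**Assumption 3.** $n>2$ is fixed, $|\rho|<1$ and $|\phi|<1$.

**Assumption 4.** $G=\big(X: CA^{-1}(I_T\otimes W)A^{-1}Z\beta\big)$ has rank $k+1$.

The matrix $G$ is the Jacobian of $(\beta,\rho)\mapsto X(\rho)\beta$. For Theorem 1 we need only the consequences $\operatorname{rank}X=\operatorname{rank}Z=k$ and $T\ge2$.

**Assumption 5.** The covariates are nonrandom and uniformly bounded, and $Z^\top Z/T$ has a nonsingular limit.

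The generalized least squares (GLS) estimator and the disaggregated series are

$$
\hat\beta=(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}Y_a,\qquad
\hat Y=A^{-1}Z\hat\beta+K(Y_a-X\hat\beta), \tag{2}
$$

where $K=BC^\top\Sigma^{-1}$. Their laws involve the matrices

$$
V=(X^\top\Sigma^{-1}X)^{-1},\qquad M=A^{-1}Z-KX,\qquad \Omega_0=B-BC^\top\Sigma^{-1}CB .
$$

Let $\ell$ be the log-likelihood of $Y_a$, and let $\hat\theta$ be any estimator such that

$$
\ell(\hat\theta)\ge\ell(\theta)-1. \tag{3}
$$

This covers exact and approximate maximizers over any subset of the parameter space containing $\theta$. The *feasible* version of (2) uses the components $\hat\phi,\hat\sigma^2$ of $\hat\theta$ in place of $\phi,\sigma^2$. It keeps the true filter $A$, as the feasible estimator in Appendix B of Tobar et al. (2025) does. Estimating the scalar $m_\rho$ in the formula for $\hat\beta$ makes no difference, since it cancels.

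The normal laws below vary with $T$, and so does the dimension of $\hat Y$. We therefore write $\xi_T\simeq\mathcal N(m_T,\Omega_T)$ when

$$
\sup_{\mathcal C}\big|\Pr(\xi_T\in\mathcal C)-\mathcal N(m_T,\Omega_T)(\mathcal C)\big|\longrightarrow0,
$$

the supremum being over all convex Borel sets. This covers every linear contrast, confidence ellipsoid and simultaneous band.

**Theorem 1.** *Under Assumptions 1–5:*

*i) $\theta$ is globally identifiable in Equation (1), that is, the law of $Y$ determines $\theta$;*

*ii) $\hat\beta\simeq\mathcal N_k(\beta,V)$;*

*iii) $\hat Y-Y\simeq\mathcal N_{nT}(0,\ \Omega_0+MVM^\top)$.*

*For the statistics in (2), the laws in ii) and iii) are exact for every $T$. For their feasible versions, the laws hold as $T\to\infty$.*

*Proof.* See Appendix B. ∎

Tobar et al. (2025) write part iii) as a law for $\hat Y\mid Y_a$, centred at $\mathbb E(Y\mid Y_a)$. Since $\hat Y$ is a function of $Y_a$, that conditional law is literally a point mass. The covariance they display belongs to the prediction error, and their Theorem 2 uses it in this way, so we state iii) accordingly. The proof also gives the two independent components of the error:

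$$
\hat Y-\mathbb E(Y\mid Y_a)\simeq\mathcal N(0,MVM^\top),\qquad Y-\mathbb E(Y\mid Y_a)\sim\mathcal N(0,\Omega_0).
$$

### 2.3. Comparison between Known and Estimated Spatial Filters

In applications one would like i) with $Y_a$ in place of $Y$, and ii) and iii) with $\hat\rho$ in place of $\rho$. The original proof argues for the first of these by deducing injectivity from the full rank of $G$. A rank condition gives only local identification (Rothenberg, 1971), and in fact all three stronger statements fail.

**Proposition 1.** *There is a design with $n=5$ and $k=1$, satisfying Assumptions 1–5 at every parameter with $\beta\ne0$, in which two parameters with different $\beta$ and $\rho$ give the same law of $Y_a$ for every $T$. No estimator computed from $(Y_a,Z,W)$ alone satisfies ii) at both parameters, and no such predictor satisfies iii) at both.*

*Proof.* See Appendix C. ∎

The obstruction disappears when one relevant covariate has its own variation in every region. Let $N$ be the $T\times n$ matrix of values of the $k$th covariate. Let $L_0\subset\mathbb R^T$ be the span of the regional series of the other covariates.

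**Assumption 6.** $\beta_k\ne0$, and there is $c>0$ such that, for all large $T$ and all $b\in\mathbb R^k$, $\alpha\in\mathbb R^n$,

$$
\|Xb\|\ge c\sqrt T\,\|b\|,\qquad \operatorname{dist}(N\alpha,L_0)\ge c\sqrt T\,\|\alpha\|.
$$

The simulations of Tobar et al. (2025) use an intercept and a uniform covariate. With independent draws and a nonzero slope, such covariates satisfy Assumption 6 almost surely, by the law of large numbers.

**Proposition 2.** *Under Assumptions 1–6:*

*i) for all large $T$, no other parameter gives the same law of $Y_a$ as $\theta$;*

*ii) a joint maximizer of $\ell$ exists with probability tending to one, and its estimate $\hat\psi$ of $\psi=(\beta,\rho)$ satisfies*

$$
\hat\psi\simeq\mathcal N_{k+1}(\psi,V_*),\qquad V_*=(G^\top\Sigma^{-1}G)^{-1};
$$

*iii) if $\hat Y$ is computed entirely from this maximizer, then on any fixed finite set of dates $\hat Y-Y$ converges in law to a centred normal vector. Its covariance is the limit of the corresponding block of $\Omega_0+MVM^\top$.*

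*Proof.* See Appendix D. ∎

Let $g$ be the last column of $G$ and put $w=VX^\top\Sigma^{-1}g$. By block inversion, the block of $V_*$ belonging to $\beta$ is $V+(V_*)_{k+1,k+1}\,ww^\top$. Hence $V$ understates the variance when $\rho$ is estimated, unless $w=0$.

### Limitations

Like the original theorem, our results assume Gaussian innovations and fixed $n$. Part iii) of Proposition 2 concerns finitely many dates, whereas part iii) of Theorem 1 concerns the whole series. We do not treat the anchored predictor.

## 3. Conclusions

With known covariance, each part of Theorem 1 follows from one identity, namely (B.1), (B.2) or (B.3). Estimating the covariance adds only the consistency of one scalar, because the AR(1) precision matrix is a quadratic polynomial in $\phi$ and $K$ does not depend on $\phi$ or $\sigma^2$. Estimating the spatial filter changes the mean of the totals. It therefore requires a further assumption and in general increases the variance.

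## Appendix A. Matrices and Preliminary Results

This appendix is needed only when parameters are estimated. Norms are Euclidean or spectral. For $x\in\mathbb R^T$, write $x_+=(x_2,\dots,x_T)$ and $x_-=(x_1,\dots,x_{T-1})$. Let $S$ have ones on the two diagonals adjacent to the main one and zeros elsewhere, and let $D=\operatorname{diag}(0,1,\dots,1,0)$. The standard AR(1) formulas are

$$
\Sigma^{-1}=\tau^{-2}Q_\phi,\qquad Q_\phi=I_T-\phi S+\phi^2D,\qquad \det Q_\phi=1-\phi^2,
$$

$$
x^\top Q_\phi x=(1-\phi^2)x_1^2+\|x_+-\phi x_-\|^2.
$$

Absolute row sums give $\|S\|\le2$ and $\|\Sigma\|\le\tau^2/(1-|\phi|)^2$ for all $T$. Omitting the usual constant, the likelihood at a candidate $\theta'$ with residual $r=Y_a-X(\rho')\beta'$ is given by

$$
-\frac2T\ell(\theta')=\log\tau'^2+\frac{q}{\tau'^2}-\frac{\log(1-\phi'^2)}T,\qquad q=\frac{r^\top Q_{\phi'}r}{T}. \tag{A.1}
$$

Let $L\subset\mathbb R^T$ be the span of the $nk$ regional covariate series. Every column of $X(\rho')$ lies in $L$, whatever the value of $\rho'$. Hence every residual lies in $e+L$.

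**Lemma 1.** *Under (3), $\hat\phi\to\phi$ in probability.*

*Proof.* Take $r$ and $q$ at $\hat\theta$. Since $\log s+q/s\ge1+\log q$ for $s>0$, and $e^\top\Sigma^{-1}e\sim\chi^2_T$, Equations (A.1) and (3) give

$$
1+\log q\le-\tfrac2T\ell(\hat\theta)\le-\tfrac2T\ell(\theta)+\tfrac2T=1+\log\tau^2+o_p(1).
$$

Thus $q\le\tau^2+o_p(1)$.

For a lower bound, let $\Pi$ be the orthogonal projection onto $\{x_++y_-:x,y\in L\}$. It is nonrandom and has rank at most $2nk$, so $\mathbb E\|\Pi e_\pm\|^2\le2nk\|\Sigma\|=O(1)$. As $r\in e+L$ and $|\hat\phi|<1$,

$$
Tq\ge\|r_+-\hat\phi r_-\|^2\ge\|(I-\Pi)(e_+-\hat\phi e_-)\|^2=\|e_+-\hat\phi e_-\|^2-O_p(1).
$$

Put $\gamma=\tau^2/(1-\phi^2)$. The law of large numbers for a stationary AR(1) series gives $\|e_\pm\|^2/T\to\gamma$ and $e_+^\top e_-/T\to\gamma\phi$. Therefore

$$
q\ge\gamma(1-2\phi\hat\phi+\hat\phi^2)+o_p(1)=\tau^2+\gamma(\hat\phi-\phi)^2+o_p(1).
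$$

The two bounds on $q$ prove the lemma. ∎

Now put $\hat P=\tau^{-2}Q_{\hat\phi}$, so that

$$
\hat P-\Sigma^{-1}=\tau^{-2}(\hat\phi-\phi)\big[(\hat\phi+\phi)D-S\big].
$$

Let $H$ be nonrandom, with bounded norm and a bounded number of columns. The centred vectors $H^\top De$ and $H^\top Se$ have bounded covariances, so they are $O_p(1)$. Lemma 1 then gives

$$
\|\hat P-\Sigma^{-1}\|=o_p(1),\qquad H^\top\hat Pe=H^\top\Sigma^{-1}e+o_p(1). \tag{A.2}
$$

## Appendix B. Proof of Theorem 1

**i)** The law of $Y$ determines the precision matrix $\Lambda=(1-\phi^2)\sigma^{-2}F^\top F$ of the regional vector at any one date. Since $F\mathbf 1=(1-\rho)\mathbf 1$,

$$
\Lambda\mathbf 1=\frac{(1-\phi^2)(1-\rho)}{\sigma^2}\,\big(\mathbf 1-\rho\,W^\top\mathbf 1\big). \tag{B.1}
$$

The vectors $\mathbf 1$ and $W^\top\mathbf 1$ are linearly independent, so the ratio of their coefficients determines $\rho$. The law of $AY=Z\beta+U$ is then known. Its mean determines $\beta$, because $Z$ has rank $k$. Its lag-one autocorrelation is $\phi$, and its variance then determines $\sigma^2$.

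**ii)** Put $H=XV^{1/2}$. Then $H^\top\Sigma^{-1}H=I_k$, so $\|H\|^2\le\|\Sigma\|=O(1)$. Let $P=\Sigma^{-1}$ for the estimator in (2). For the feasible estimator we may take $P=\hat P$, since GLS is unchanged when its weight matrix is rescaled. In both cases

$$
\zeta:=V^{-1/2}(\hat\beta-\beta)=(H^\top PH)^{-1}H^\top Pe. \tag{B.2}
$$

In the first case $\zeta=H^\top\Sigma^{-1}e$, which is exactly $\mathcal N_k(0,I_k)$. In the second, (A.2) gives $\zeta=H^\top\Sigma^{-1}e+o_p(1)$, so $\zeta$ converges in law to $\mathcal N_k(0,I_k)$.

In fixed dimension, convergence in law to $\mathcal N_k(0,I_k)$ is uniform over convex Borel sets (Ranga Rao, 1962). Thus $\zeta\simeq\mathcal N_k(0,I_k)$, which is ii).

**iii)** The temporal factor cancels in

$$
K=BC^\top\Sigma^{-1}=I_T\otimes d,\qquad d=m_\rho^{-1}(F^\top F)^{-1}\mathbf 1,
$$

so both versions of the predictor equal $KY_a+M\hat\beta$. Let $R=Y-KY_a-M\beta$. This vector is centred and jointly Gaussian with $Y_a$, and

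$$
\operatorname{Cov}(R,Y_a)=BC^\top-K\Sigma=0,\qquad \operatorname{Var}(R)=\Omega_0.
$$

Hence $R$ is independent of $Y_a$, and so of $\zeta$. In particular $\mathbb E(Y\mid Y_a)=KY_a+M\beta$. Subtracting,

$$
\hat Y-Y=MV^{1/2}\zeta-R. \tag{B.3}
$$

If $\zeta$ is standard normal, this is exactly $\mathcal N(0,\Omega_0+MVM^\top)$.

In the feasible case, fix a convex Borel set $\mathcal C$ and condition on $R$. The set $\{x\in\mathbb R^k:MV^{1/2}x-R\in\mathcal C\}$ is convex. By ii), replacing $\zeta$ with a standard normal vector independent of $R$ changes the probability of this set by $o(1)$, uniformly in $R$ and $\mathcal C$. Averaging over $R$ proves iii). ∎

## Appendix C. Proof of Proposition 1

Place five regions along a line and let $W$ be their row-standardized contiguity matrix. Its column sums are $\frac12,\frac32,1,\frac32,\frac12$, so Assumption 2 holds. The vectors

$$
\tfrac15\mathbf 1,\qquad a=(1,0,-1,0,1)^\top,\qquad b=(1,-1,1,-1,1)^\top
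$$

are eigenvectors of $W$ with eigenvalues $1,0,-1$, and the entries of each sum to one. Let the vector of regional covariate values be

$$
\tfrac15\mathbf 1-b\quad(t\text{ odd}),\qquad \tfrac32\big(\tfrac15\mathbf 1+b\big)-4a\quad(t\text{ even}).
$$

Assumption 5 holds by periodicity. The entries of $X(\rho)$ alternate between

$$
x_1(\rho)=\frac{2\rho}{1-\rho^2},\qquad x_2(\rho)=\frac{4\rho^2-1}{1-\rho^2}.
$$

The first two rows of $G$ have determinant

$$
\beta\Big(x_1\frac{dx_2}{d\rho}-x_2\frac{dx_1}{d\rho}\Big)=\beta\,\frac{8\rho^2+2}{(1-\rho^2)^2}.
$$

So Assumption 4 holds whenever $\beta\ne0$ and $T\ge2$.

Take $(\beta,\rho)=(1,\frac12)$ or $(-1,-\frac12)$, each with $\phi=0$ and $\sigma^2=1/m_\rho$. In both cases

$$
Y_a\sim\mathcal N_T\big((\tfrac43,0,\tfrac43,0,\dots)^\top,\ I_T\big),\qquad V=\frac{9}{16\lceil T/2\rceil}\to0.
$$

An estimator satisfying ii) at both parameters would converge in probability to both $1$ and $-1$ under the same law. This is impossible.

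Now suppose that a predictor satisfies iii) at both parameters. At either one, write

$$
\hat Y_{11}-Y_{11}=\delta_T-R_{11},\qquad \delta_T=\hat Y_{11}-\mu_{11}-d_1e_1.
$$

Here $\delta_T$ is a function of $Y_a$, so it is independent of $R_{11}$. Since $V\to0$ and the first entry of $M$ is fixed, iii) says that $\delta_T-R_{11}$ converges to the normal law of $-R_{11}$. Dividing characteristic functions gives $\delta_T\to0$ in probability.

The pair $(\hat Y_{11},e_1)$ has the same law at both parameters, since $e_1$ is the first total minus $\frac43$. The two limits $\mu_{11}+d_1e_1$ of $\hat Y_{11}$ must therefore agree almost surely. But their means are $-\frac4{15}$ and $\frac{28}{15}$, a contradiction. ∎

## Appendix D. Proof of Proposition 2

**i)** For a candidate $\psi'=(\beta',\rho')$, put

$$
\Delta=X(\rho')\beta'-X\beta\in L,\qquad \alpha'=\beta_k'(I_n-\rho'W^\top)^{-1}\mathbf 1,
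$$

and let $\alpha\ne0$ be the value of $\alpha'$ at $\psi$. Then $\Delta\in N(\alpha'-\alpha)+L_0$, so $\|\alpha'-\alpha\|\le\|\Delta\|/(c\sqrt T)$. Moreover,

$$
(I_n-\rho'W^\top)(\alpha'-\alpha)=(\beta_k'-\beta_k)\mathbf 1+(\rho'-\rho)W^\top\alpha.
$$

The vectors $\mathbf 1$ and $W^\top\alpha$ are linearly independent. Otherwise $\alpha=\beta_k\mathbf 1+\rho W^\top\alpha$ would be a nonzero multiple of $\mathbf 1$, and $W^\top\mathbf 1$ would be a multiple of $\mathbf 1$, contrary to Assumption 2. Hence $|\rho'-\rho|$ is at most a constant times $\|\Delta\|/\sqrt T$.

By Assumption 5, the entries of $X(\cdot)$ and their first two derivatives are bounded near $\rho$, uniformly in $t$. So for $\rho'$ in a fixed neighbourhood of $\rho$, the least singular value of $X(\rho')$ is at least $c\sqrt T/2$. From

$$
X(\rho')(\beta'-\beta)=\Delta-\big(X(\rho')-X\big)\beta
$$

we obtain constants $\varepsilon,c_1>0$ such that, for large $T$,

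$$
\|\psi'-\psi\|\le c_1\|\Delta\|/\sqrt T\qquad\text{whenever }\|\Delta\|\le\varepsilon\sqrt T. \tag{D.1}
$$

Equal means of $Y_a$ thus force $\psi'=\psi$. The covariance determines $\phi$ and $\tau^2$, and hence $\sigma^2=\tau^2/m_\rho$.

**ii)** Use $\tau^2$ in place of $\sigma^2$ as the free scale parameter. The projections of $e$, $Se$ and $De$ onto $L$ have bounded second moments. Therefore

$$
|x^\top Q_{\phi'}e|\le\|x\|\,O_p(1),\qquad\text{uniformly in }x\in L,\ |\phi'|<1. \tag{D.2}
$$

We first show existence. The error terms in the proof of Lemma 1 are uniform over the level set $\{\theta':\ell(\theta')\ge\ell(\theta)\}$. Uniformly on that set and in probability, we thus have $\phi'\to\phi$ and $q\to\tau^2$, and then $\tau'^2\to\tau^2$ by (A.1). Expanding $Tq=(e-\Delta)^\top Q_{\phi'}(e-\Delta)$ and using (D.2) with $Q_{\phi'}\succeq(1-|\phi'|)^2I_T$ gives $\|\Delta\|=o_p(\sqrt T)$. So $\psi'\to\psi$ by (D.1). With probability tending to one, the level set therefore lies in a compact neighbourhood of $\theta$ inside the parameter space, and $\ell$ attains its maximum.

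The maximizer $\hat\psi$ minimizes $(e-\Delta)^\top\hat P(e-\Delta)$. Comparison with $\Delta=0$ gives $\Delta^\top\hat P\Delta\le2\Delta^\top\hat Pe$ at $\hat\psi$. Hence $\|\Delta\|=O_p(1)$ by (D.2), and $\hat\psi-\psi=O_p(T^{-1/2})$ by (D.1). If $\hat G$ is the Jacobian at $\hat\psi$, Taylor's formula yields

$$
\|\hat G-G\|=O_p(1),\qquad \|\Delta-G(\hat\psi-\psi)\|=O_p(T^{-1/2}).
$$

The columns of $\hat G-G$ lie in $L$, and $\|G\|=O(\sqrt T)$. By (D.2), the normal equations $\hat G^\top\hat P(e-\Delta)=0$ become

$$
G^\top\hat PG\,(\hat\psi-\psi)=G^\top\hat Pe+O_p(1).
$$

Letting $\psi'\to\psi$ in (D.1) gives $\|Gx\|\ge\sqrt T\|x\|/c_1$ for all $x$, so $\|V_*\|=O(1/T)$. With $H=GV_*^{1/2}$ we conclude that

$$
V_*^{-1/2}(\hat\psi-\psi)=(H^\top\hat PH)^{-1}H^\top\hat Pe+o_p(1).
$$

The argument following (B.2) now applies.

**iii)** At a fixed date, the predictor is a fixed continuous function of $\hat\psi$ and of the total at that date. At $\hat\psi=\psi$ it equals the corresponding block of $\mathbb E(Y\mid Y_a)$. Hence $\hat Y-Y=-R+o_p(1)$ on any fixed finite set of dates. The corresponding block of

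$$
\Omega_0=\Sigma_U\otimes\big[(F^\top F)^{-1}-m_\rho dd^\top\big]
$$

does not depend on $T$. The corresponding block of $MVM^\top$ is $O(1/T)$ by Assumptions 5 and 6. ∎
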